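# Estimating a Directed Graph for Extremes Hidden by Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a directed acyclic graph, such as a river network, from extremes that are masked by measurement noise. Each station is read once per event, with an independent multiplicative error whose distribution is unknown and may have far heavier tails than the signal. We prove that the data still determine which stations flood together and with what probabilities, and hence all flow-connections. The signal need only be regularly varying, with tail-equivalent margins, a tail dependent pair, and an infinite moment at its tail index. The moment condition cannot be dropped. For asymptotically Pareto tails, under a separation condition and without confounding in the extremes, we give a strongly consistent estimator of the reachability graph. Under a second-order condition, and a mild condition on the zeros of the noise transforms, we find the optimal worst-case exponent of convergence.

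*Keywords:* causal inference, deconvolution, directed acyclic graph, extreme value analysis, measurement error, regular variation.

## 1. Introduction

A directed graph describes how an extreme event spreads, as when a flood moves downstream or a pollutant follows an aquifer. Max-linear Bayesian networks (Gissibl and Klüppelberg, 2018) and heavy-tailed linear structural equation models (Gnecco et al., 2021) make this precise. In both, the direction of an edge shows in the tail: a large value at a node forces large values at its descendants, but not at its ancestors.

Many methods use this asymmetry. Gnecco et al. (2021) introduced the causal tail coefficient, Routh and Bai (2026) extended its theory to homogeneous mechanisms, and Bücher and Krali (2026) derived confidence graphs from it. Routh (2026) and Li and Castro-Camilo (2026) give further consistent procedures. In max-linear networks one can also use minima of ratios, without noise (Gissibl et al., 2021) or with one-sided noise (Buck and Klüppelberg, 2021). Adams et al. (2025) estimate the edge weights of a known graph under lognormal noise.

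Methods based on the largest observations require that these come from the signal. This is so when the noise has the lighter tail (Breiman, 1965). If the noise is regularly varying with a smaller index, the largest readings are independent gauge errors, and the joint tail looks like that of unconnected stations. We show that the graph can be recovered all the same.

### 1.1 The Extremal River Problem under dominant noise

Tran, Buck and Klüppelberg (2024) formulated the *Extremal River Problem* of finding a river network from noisy extreme discharges. They prove that their algorithm `QTree` is consistent for a max-linear tree with Gumbel innovations and i.i.d. symmetric, light-tailed noise. They also point to two situations that their theorem does not cover. In the first, the noise dominates the signal, and their score loses the direction of an edge (their Remark 4). In the second, the graph governs only the extremes, while ordinary flows follow some other model.

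We treat both situations together, for general directed acyclic graphs. The difficulty lies in the combination. With an exact model, the centre of the distribution is informative, and with light noise the tail is. Here the centre is unrestricted and the observed tail may consist of noise.

Our main tool comes from deconvolution. Independent errors cancel when a joint characteristic function is divided by the product of its margins. This idea goes back to Kotlarski (1967) for repeated measurements, and analytic continuation was brought in by Meister (2007) and Evdokimov and White (2012), among others. The closest work is Gassiat, Le Corff and Lehéricy (2022). They use both ideas to identify a dependent signal under unknown noise, and our fitting criteria are adapted from their contrast. They require signal tails lighter than Gaussian, so that the transform is entire. Our transforms have singularities, and we read the graph from those.

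Within extreme value theory, Jacobsen et al. (2009) ask when a regularly varying product has a regularly varying factor. Pere et al. (2025) study errors that are small enough to be ignored. To our knowledge, no published result recovers the extremal structure of a general regularly varying vector under dominant noise.

### 1.2 Main contributions and structure of the paper

Throughout, the signal is regularly varying with index $\alpha$, its margins are tail equivalent, and some pair of stations is tail dependent. The errors are independent of each other and of the signal.

Theorem 1 shows that, if the signal has an infinite moment of order $\alpha$, then the data determine the distribution of the set of stations that flood together with any given station. In particular they determine the reachability graph, even if storms hit several branches at once. Nothing is assumed about the distribution of the errors. If single-source floods have fixed proportions, the graph is connected and some node has two proper descendants, then the entire distributions of signal and noise are determined up to calibration constants.

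Theorem 2 gives a strongly consistent estimator without tuning parameters, again for arbitrary error distributions. It needs asymptotically Pareto tails and a separation condition, and its graph estimate needs the absence of confounding in the extremes.

Theorem 3 concerns a second-order class with exponent $\tau$, and errors with a finite moment of order $\gamma\in[0,\alpha)$. The optimal worst-case exponent of convergence is

$$r=\frac{\tau}{2\alpha+2\tau-\gamma}.$$

For $\gamma=0$ the moment condition is void, and we assume instead that the characteristic functions of the log-errors vanish only on null sets. The lower bound holds even when the noise distribution is known.

Section 2 presents the model, the algorithms and these theorems, and Section 3 summarizes. The proofs are in the Supplementary Material.

**Notations.** The node set $V$ is fixed, with $d=|V|\ge2$. In a directed acyclic graph (DAG), $j\rightsquigarrow i$ means that $j=i$ or that a directed path leads from $j$ to $i$. We put $\mathrm{De}(j)=\{i:j\rightsquigarrow i\}$. The *reachability graph* has an edge $j\to i$ whenever $j\rightsquigarrow i$ and $j\neq i$. A root-directed tree is determined by its reachability graph.

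We write $e_i$ for the unit vectors, $\iota=\sqrt{-1}$, and $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$. For $s\in[0,\infty)^V$ let $|s|=\sum_i s_i$. The letters $c,C$ denote positive constants that may change from line to line. A prime always refers to a second model, and $\partial$ denotes a derivative.

## 2. The algorithms

### 2.1 The data generation model

We work with logarithms. Let $X\in\mathbb R^V$ be the log-discharges and $R=\max_iX_i$. We observe i.i.d. copies $Y^1,\dots,Y^n$ of

$$Y=X+\varepsilon,\tag{1}$$

where $X$ and the real random variables $\varepsilon_i$, $i\in V$, are mutually independent. The $\varepsilon_i$ may have different distributions, and need not be symmetric or have any moments.

**Definition 1.** The vector $X$ is a *signal* with index $\alpha>0$ and spectral vector $S$ if, as $u\to\infty$:

- $\mathbb P(R>u+x)/\mathbb P(R>u)\to e^{-\alpha x}$ for all $x\in\mathbb R$;
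- the law of $(X_i-R)_{i\in V}$ given $R>u$ converges weakly in $[-\infty,0]^V$ to that of $S$;
- the *flooded set* $F=\{i:S_i>-\infty\}$ satisfies $\mathbb P(j\in F)>0$ for all $j$, and $\mathbb P(|F|\ge2)>0$.

The first two conditions say that $e^X$ is multivariate regularly varying. Some dependence, as in the third, is needed because a vector with independent coordinates could be absorbed into the noise. The possible values of $F$ are the faces charged by the angular measure (Goix et al., 2017). Put

$$a_j=\mathbb Ee^{\alpha S_j},\qquad \pi_j(A)=\frac{\mathbb E[e^{\alpha S_j};F=A]}{a_j},\qquad p_{ij}=\sum_{A\ni i}\pi_j(A).$$

Thus $\pi_j$ is the distribution of the flooded set given a flood at $j$, and

$$p_{ij}=\lim_{x\to\infty}\lim_{u\to\infty}\mathbb P(X_i>u-x\mid X_j>u).$$

In homogeneous structural models with independent innovations, $(1+p_{ij})/2$ is the causal tail coefficient from $j$ to $i$ (Gnecco et al., 2021; Routh and Bai, 2026).

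**Definition 2.** A signal *follows* the DAG $\mathcal G$ if $F$ almost surely contains all descendants of its members, and $\mathbb P(F=\mathrm{De}(k))>0$ for every $k$. It is *unconfounded* if $F$ is almost surely one of the sets $\mathrm{De}(k)$. It is *rigid* if $S$ is almost surely constant on each event $\{F=\mathrm{De}(k)\}$.

In words, floods travel downstream and every station can start one. If $j\not\rightsquigarrow i$, then $1-p_{ij}\ge\pi_j(\mathrm{De}(j))>0$. Hence, for a signal that follows $\mathcal G$,

$$j\rightsquigarrow i\iff p_{ij}=1.\tag{2}$$

For estimation we use two further conditions. The second says that discharges outside the flooded set are smaller than the largest discharge by a power of it.

- **(A1)** $e^{\alpha u}\,\mathbb P(R>u)\to c_0\in(0,\infty)$.
- **(A2)** $\lim_{\eta\downarrow0}\limsup_{u\to\infty}\mathbb P(X_i>(1-\eta)R\mid R>u)=\mathbb P(i\in F)$ for every $i$.

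**Example 1.** On a DAG with at least one edge, let

$$X_i=\max_{k\rightsquigarrow i}(c_{ik}+Z_k)\qquad\text{or}\qquad X_i=\log\sum_{k\rightsquigarrow i}e^{c_{ik}+Z_k},$$

with real constants $c_{ik}$. Suppose that $e^{\alpha u}\mathbb P(Z_k>u)$ has a finite positive limit for each $k$. Suppose also that $\mathbb P(Z_k>u,Z_l>u)=O(e^{-\alpha^*u})$ for $k\ne l$, where $\alpha^*>\alpha$. The innovations may otherwise be dependent.

Choose $\eta>0$ with $(1-2\eta)\alpha^*>\alpha$. Given $R>u$, with probability tending to one, all innovations except the largest, say $Z_k$, lie below $(1-2\eta)u$. Then $X_i=c_{ik}+Z_k+o(1)$ on $\mathrm{De}(k)$, and $X_i<(1-\eta)R$ elsewhere. So $X$ follows the DAG, is unconfounded and rigid, and satisfies (A1) and (A2). All this remains true if, on an event $\{R\le u_0\}$, we replace $X$ by any random vector that is bounded above.

### 2.2 Intuition and identifiability

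Wherever the expectations exist and the denominator is nonzero, let

$$M(s)=\mathbb Ee^{\langle s,X\rangle},\qquad m_i(z)=\mathbb Ee^{zX_i},\qquad \rho(s)=\frac{M(s)}{\prod_i m_i(s_i)}.$$

For small imaginary $s$, the same ratio computed from $Y$ equals $\rho(s)$, because the noise cancels. For real $s$ the transforms of $Y$ may be infinite. Those of $X$ are finite on the simplex $\{s\ge0:|s|<\alpha\}$, so $\rho$ can be continued there.

As $s$ approaches the face $|s|=\alpha$, the ratio blows up wherever the stations involved flood together. Near the vertex $\alpha e_j$, under (A1) and (A2),

$$\rho\big(z\{(1-v)e_j+ve_i\}\big)\approx p_{ij}\,\frac{\alpha v}{\alpha-z},\qquad 0<\alpha-z\ll v\ll1.\tag{3}$$

The centre of the distribution has dropped out of this expression.

**Theorem 1 (Identifiability Theorem).** *Let $X$ and $X'$ be signals with $\mathbb Ee^{\alpha R}=\mathbb Ee^{\alpha'R'}=\infty$. Suppose that $X+\varepsilon\overset{d}{=}X'+\varepsilon'$, where both sides are as in (1).*

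*(a) Then $\alpha=\alpha'$ and $\pi_j=\pi_j'$ for all $j$. In particular, if $X$ and $X'$ follow DAGs, these have the same reachability graph.*

*(b) Suppose that $X$ and $X'$ follow DAGs and are both rigid. If the reachability graph is connected and $|\mathrm{De}(k)|\ge3$ for some $k$, then $X\overset{d}{=}X'+b$ and $\varepsilon\overset{d}{=}\varepsilon'-b$ for some $b\in\mathbb R^V$.*

The moment condition follows from (A1). In part (b), an assumption on the extremes alone identifies the distribution of ordinary flows too. The reason is that large floods act like the repeated measurements in Kotlarski's lemma.

The next result shows that the moment condition cannot be dropped, and that for two stations part (a) lists everything that is determined about $S$.

**Proposition 1.** *Let $d=2$ and $\alpha>0$.*

*(a) There are two signals with index $\alpha$ and $\mathbb Ee^{\alpha R}<\infty$, following $1\to2$ and $2\to1$ respectively, that give the same law of $Y$ under suitable noise.*

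*(b) Let $S,S'$ be spectral vectors of signals with index $\alpha$ and the same $(p_{12},p_{21})$. Then there are signals with these spectral vectors, satisfying (A1), that give the same law of $Y$ under suitable noise.*

For instance, all nondegenerate bivariate Hüsler–Reiss models have $p_{12}=p_{21}=1$, so the extremal correlation is not identifiable.

### 2.3 The continuation algorithm

We carry out the continuation by writing $\rho$, along a ray, as a ratio of two Laplace transforms of probability measures. Let

$$\hat M(s)=\frac1n\sum_{k=1}^ne^{\langle s,Y^k\rangle},\qquad \hat m_i(z)=\hat M(ze_i),\qquad \ell=(\log n)^{1/6},$$

and write $L_\mu(z)=\int e^{zx}\mu(dx)$. For $i\ne j$, $v\in(0,1)$ and $a\ge0$, put $s=(1-v)e_j+ve_i$. Let $\mathcal C_{ij}(v,a)$ be the convex set of pairs $(\mu,\nu)$ of probability measures on $\mathbb R$ such that

$$\nu([0,\infty))\ge\tfrac12,\qquad \int e^{a\max(x,0)}\,(\mu+\nu)(dx)\le\ell^4,$$

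$$\int_{-1}^1\big|\hat M(\iota ys)L_\nu(\iota y)-\hat m_j(\iota ys_j)\hat m_i(\iota ys_i)L_\mu(\iota y)\big|\,dy\le n^{-1/4}.\tag{4}$$

> **Algorithm 1.**
>
> **Input:** $Y^1,\dots,Y^n$. **Output:** $\hat\alpha$, a matrix $\hat P=(\hat p_{ij})$ and a graph.
>
> 1. Put $\hat\alpha=\sup\{a:\mathcal C_{ij}(1/2,a)\neq\emptyset\text{ for all }i\ne j\}$.
> 2. For $i\ne j$, choose any $(\mu,\nu)\in\mathcal C_{ij}(\ell^{-1},\hat\alpha-\ell^{-3})$ and put
> $$\hat p_{ij}=\frac{1}{\hat\alpha\ell}\,\frac{L_\mu(\hat\alpha-\ell^{-2})}{L_\nu(\hat\alpha-\ell^{-2})}.$$
> Put $\hat p_{jj}=1$.
> 3. For $i\neq j$, draw the edge $j\to i$ if $1-\hat p_{ij}<\frac12\det\hat P$.
>
> If a step is undefined, return an arbitrary output.

#### 2.3.1 Theoretical properties

**Theorem 2 (Consistency Theorem).** *Let $X$ be a signal satisfying (A1) and (A2). For any noise as in (1), $\hat\alpha\to\alpha$ and $\hat p_{ij}\to p_{ij}$ almost surely. If $X$ follows a DAG and is unconfounded, then almost surely Algorithm 1 returns its reachability graph for all large $n$.*

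**Remark 1.** No lower bound on the nonzero values of $1-p_{ij}$ has to be supplied. In the unconfounded case $\det(p_{ij})$ is such a bound, and Step 3 estimates it.

### 2.4 The optimal rate of convergence

Algorithm 1 approaches the singularity very slowly. Under a second-order condition of the type used by Hall and Welsh (1984), one can continue past the singularity and obtain a polynomial rate.

**Definition 3.** Fix $\gamma\ge0$, $\tau>0$ and $K\ge2$. Let $\mathcal H$ be the set of laws of signals that satisfy

$$\gamma+1/K\le\alpha\le K,\qquad \max_{i\ne j}p_{ij}\ge1/K,\qquad \max_i\mathbb Ee^{-X_i/K}\le K,$$

and for which there are $c_j\in[1/K,K]$ and $b_{ij}\in[-K,K]$ such that, for all $u\ge0$ and $i\ne j$,

$$\big|e^{\alpha u}\mathbb P(X_j>u)-c_j\big|\le Ke^{-\tau u},\qquad \big|e^{\alpha u}\mathbb E[X_i;X_j>u]-c_jp_{ij}u-b_{ij}\big|\le Ke^{-\tau u}.\tag{5}$$

**Remark 2.** The max-linear network of Example 1 with independent Gumbel innovations lies in $\mathcal H$ if $\gamma,\tau<\alpha$ and $K$ is large. Indeed, outside an event of probability $O(e^{-2\alpha u})$, the events $\{c_{jk}+Z_k>u\}$, $k\rightsquigarrow j$, are disjoint, and on the $k$-th one $X_i=c_{ik}+Z_k$ whenever $k\rightsquigarrow i$. If $k\not\rightsquigarrow i$, then $X_i$ is independent of $Z_k$. Hölder's inequality bounds the contribution of the exceptional event, and (5) follows.

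Let $k_{ij}(z)=\mathbb E[(X_i-\mathbb EX_i)e^{zX_j}]$. Since $Y_i$ may have no mean, we use a finite difference in place of a sample covariance. Fix an integer $L\ge1$. Let $w_0,\dots,w_L$ be the weights with $\sum_lw_lf(l)=\partial f(0)$ for all polynomials $f$ of degree at most $L$. With $t_n=n^{-1/(2L+2)}$, put

$$\hat k_{ij}(z)=\frac1{\iota t_n}\sum_{l=0}^Lw_l\,\frac{\hat M(ze_j+\iota lt_ne_i)}{\hat m_i(\iota lt_n)}.$$

> **Algorithm 2.**
>
> **Parameters:** $\gamma,\tau,K,L$. **Input:** $Y^1,\dots,Y^n$. **Output:** $\hat\alpha$ and $(\hat p_{ij})$.
>
> 1. For $Q\in\mathcal H$, with transforms $m^Q_j$ and $k^Q_{ij}$, put
> $$D_n(Q)=\sum_{i\ne j}\int_{\mathbb R}\big|\hat m_jk^Q_{ij}-\hat k_{ij}m^Q_j\big|(\gamma/2+\iota y)\,\frac{dy}{1+y^2}.$$
> 2. Choose any $\hat Q\in\mathcal H$ with $D_n(\hat Q)\le\inf_{\mathcal H}D_n+1/n$.
> 3. Return the index and the matrix $(p_{ij})$ of $\hat Q$.
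>
> If a step is undefined, return an arbitrary output.

For a signal that follows a DAG, call $\min_{j\not\rightsquigarrow i}(1-p_{ij})$ its *gap*.

**Theorem 3 (Optimal rate).** *Let $r=r(\alpha)=\tau/(2\alpha+2\tau-\gamma)$.*

*(a) Fix noise distributions with $\mathbb Ee^{\gamma\varepsilon_j}<\infty$ for all $j$. If $\gamma=0$, assume that their characteristic functions vanish only on Lebesgue null sets. For every $\eta>0$, Algorithm 2 with $L\ge1/\eta$ satisfies*

$$\sup_{Q\in\mathcal H}\mathbb P_Q\Big(|\hat\alpha-\alpha|+\max_{i\ne j}|\hat p_{ij}-p_{ij}|>n^{-r+\eta}\Big)\to0.$$

*(b) Let $d=2$ and $\gamma+1/K\le\alpha\le K$. Let both errors have the known density proportional to $e^{-\gamma|y|}/(1+y^2)$. For large $n$ there are two laws in $\mathcal H$ with index $\alpha$, following $1\to2$ and $2\to1$ respectively, with gaps at least $\frac12(n\log^3n)^{-r}$, such that the total variation distance between the resulting laws of $(Y^1,\dots,Y^n)$ tends to zero.*

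The noise in (b) satisfies the assumptions of (a), so the exponent $r$ cannot be improved. By (a) and (2), thresholding $1-\hat p_{ij}$ at $n^{-r+\eta}$ finds the reachability graph with probability tending to one whenever the gap exceeds $2n^{-r+\eta}$. Confounding is allowed here. By (b), a gap of order $(n\log^3n)^{-r}$ does not suffice to orient a single edge.

**Remark 3.** As $\gamma\uparrow\alpha$, the exponent tends to $\tau/(\alpha+2\tau)$, which is the noise-free exponent of Hall and Welsh (1984) for the tail index. When $\tau$ is close to $\alpha$, as in Remark 2, the heaviest noise lowers the exponent from about $1/3$ to about $1/4$.

## 3. Summary

The Extremal River Problem can be solved when the graph governs only the extremes and the noise dominates them. For signals in the sense of Definition 1 with an infinite moment at the tail index, independent measurement errors never conceal the distribution of the flooded set. Under the further conditions of Theorems 2 and 3, the reachability graph can be estimated consistently and with the optimal exponent.

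Our results are for a fixed number of stations. Algorithm 2 needs the constants of its class, and we make no claim about the running time or the small-sample accuracy of either algorithm. Natural next questions are (i) a fast version of Algorithm 2 that adapts to $\gamma$ and $\tau$, (ii) errors that are dependent between nearby gauges, and (iii) gauges whose failure depends on the discharge.

# Supplementary Material

Section S1 collects three lemmas. Section S2 proves Theorem 1 and Proposition 1, and Sections S3 and S4 prove Theorems 2 and 3. We write $\psi_i(z)=\mathbb Ee^{z\varepsilon_i}$, and $M^Y$, $m_i^Y$ for the transforms of $Y$.

## S1. Three lemmas

Consider the strip $\sigma\le\operatorname{Re}z\le\sigma+w$ and an interior point $z=\sigma+x+\iota y_1$. The harmonic measure of the left boundary line, seen from $z$, has density

$$\omega_z(y)=\frac{\sin(\pi x/w)}{2w\{\cosh(\pi(y-y_1)/w)-\cos(\pi x/w)\}},\qquad \int_{\mathbb R}\omega_z=1-\frac xw.$$

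We use the following case of Hirschman's lemma (Grafakos, 2014, Lemma 1.3.8). If $G$ is continuous on the strip, analytic inside, and $|G|\le1$, then

$$\log|G(z)|\le\int\log|G(\sigma+\iota y)|\,\omega_z(y)\,dy.$$

**Lemma S1.** *Let $G$ be continuous on the strip and analytic inside, with $|G|\le N$ for some $N\ge1$. Let $J\subset\mathbb R$ have positive measure, and suppose $\int_J|G(\sigma+\iota y)|\,dy\le\delta$. Then*

$$|G(z)|\le2N\,(\delta\sup\omega_z)^{\theta},\qquad\text{where }\theta=\int_J\omega_z.$$

*Proof.* Apply Hirschman's lemma to $G/N$ and drop the nonpositive integral over $\mathbb R\setminus J$. Jensen's inequality for the probability density $\omega_z/\theta$ on $J$ gives $\log|G(z)/N|\le\theta\log(\delta\sup\omega_z/\theta)$. Finally, $\theta^{-\theta}\le2$. ∎

**Lemma S2.** *If $X,X'$ are signals and $X+\varepsilon\overset{d}{=}X'+\varepsilon'$ as in (1), then $\rho(s)=\rho'(s)$ for all $s\in[0,\infty)^V$ with $|s|<\min(\alpha,\alpha')$.*

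*Proof.* Choose $w>1$ with $w|s|<\min(\alpha,\alpha')$. Since $\langle s,X\rangle\le|s|R$, the function

$$G(z)=M(zs)\prod_im_i'(zs_i)-M'(zs)\prod_im_i(zs_i)$$

is bounded and continuous on $0\le\operatorname{Re}z\le w$, and analytic inside. For imaginary $z$, multiplication by $\prod_i\psi_i(zs_i)\psi_i'(zs_i)$ turns both terms into $M^Y(zs)\prod_im^Y_i(zs_i)$. This factor is nonzero near $z=0$. So $G$ vanishes on an interval of the imaginary axis, and Lemma S1 with $\delta=0$ gives $G(1)=0$. ∎

Let $\Sigma=\{s\in[0,\infty)^V:|s|=\alpha\}$. For $s\in\Sigma$ and $0<\delta<\alpha$, put

$$h(s)=\mathbb E\prod_{i:s_i>0}e^{s_iS_i},\qquad g(\delta)=\mathbb Ee^{(\alpha-\delta)R}.$$

Write $W=(X_i-R)_{i\in V}$, and $\mathbb E_u$ for expectation given $R>u$. With $z=\alpha-\delta$ we have $e^{zR}=\int_{-\infty}^Rze^{zu}du$. So, for bounded measurable $f$,

$$\mathbb E[e^{zR}f(W)]=g(\delta)\int\mathbb E_uf(W)\,\Lambda_\delta(du),\qquad \Lambda_\delta(du)=\frac{ze^{zu}\,\mathbb P(R>u)\,du}{g(\delta)},\tag{S1}$$

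and $\Lambda_\delta$ is a probability measure.

**Lemma S3.** *Suppose $\mathbb Ee^{\alpha R}=\infty$. For $s\in\Sigma$, $M((1-\delta/\alpha)s)/g(\delta)\to h(s)$ as $\delta\downarrow0$. In particular, $m_j(\alpha-\delta)\sim a_jg(\delta)$.*

*Proof.* By Fatou's lemma $g(\delta)\to\infty$. Hence $\Lambda_\delta((-\infty,u_0])\le e^{zu_0}/g(\delta)\to0$ for every $u_0$. Apply (S1) to $f_\delta(x)=\exp\{(1-\delta/\alpha)\sum_{i:s_i>0}s_ix_i\}$. These functions converge uniformly on $[-\infty,0]^V$ to the continuous function $f_0$, and $\mathbb E_uf_0(W)\to h(s)$ as $u\to\infty$. ∎

## S2. Proof of the Identifiability Theorem

### S2.1 Proof of Theorem 1(a)

Choose $i\ne j$ with $\mathbb P(i,j\in F)>0$, and let $s=\alpha(e_i+e_j)/2$. Then $h(s)>0$, so $\rho((1-\delta/\alpha)s)\to\infty$ by Lemma S3. If $\alpha<\alpha'$, then $\rho'$ stays bounded along this path, which contradicts Lemma S2. By symmetry, $\alpha=\alpha'$.

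If $s\in\Sigma$ is not a vertex, then all $m_i(s_i)$ are finite. Lemma S3 gives

$$\frac{\rho((1-\delta/\alpha)s)}{g(\delta)}\to\frac{h(s)}{\prod_im_i(s_i)},$$

and likewise for $X'$. The two numerators on the left agree by Lemma S2. Taking $s$ with $h(s)>0$ shows that $g/g'$ has a finite limit $\lambda$. By symmetry $g'/g$ also has a finite limit, so $\lambda>0$.

Put $\phi_i=m_i/m_i'$. By Lemma S3, this extends to a positive continuous function on $[0,\alpha]$, with $\phi_i(0)=1$ and $\phi_i(\alpha)=\lambda a_i/a_i'$. We obtain

$$\lambda h(s)=h'(s)\prod_i\phi_i(s_i),\qquad s\in\Sigma.\tag{S2}$$

At the vertices, (S2) is just the formula for $\phi_i(\alpha)$.

We now separate the faces. For nonempty $A\subseteq V$, let $\Sigma_A$ consist of those $s\in\Sigma$ that vanish outside $A$. The function

$$h_A(s)=\mathbb E\Big[\prod_{i\in A}e^{s_iS_i};\,F=A\Big]$$

is continuous on $\Sigma_A$. If $s$ has support exactly $A$, then $h(s)=\sum_{B\supseteq A}h_B(s)$. We claim that

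$$\lambda h_A(s)=h_A'(s)\prod_{i\in A}\phi_i(s_i),\qquad s\in\Sigma_A.\tag{S3}$$

Use downward induction on $|A|$, starting from $A=V$. For $s$ with support $A$, subtract from (S2) the identities (S3) for all $B\supsetneq A$. This gives (S3) for such $s$, and continuity gives it on all of $\Sigma_A$.

For $j\in A$, evaluating (S3) at $s=\alpha e_j$ yields $\lambda a_j\pi_j(A)=a_j'\pi_j'(A)\,\lambda a_j/a_j'$. Thus $\pi_j(A)=\pi_j'(A)$. For $j\notin A$ both sides are zero. The statement on graphs follows from (2). ∎

### S2.2 Proof of Theorem 1(b)

By part (a), the sets $\mathrm{De}(k)$ are the same in both models. Let $A$ be one of them. By rigidity, $\log h_A$ and $\log h_A'$ are affine. So $\sum_{i\in A}\log\phi_i(s_i)$ is affine on $\Sigma_A$, by (S3). Put $q_i=\partial^2\log\phi_i$ on $(0,\alpha)$. Differentiating twice in the direction $e_i-e_j$ gives

$$q_i(s_i)+q_j(s_j)=0\qquad\text{for distinct }i,j\in A\text{ and }s\in\Sigma_A\text{ with }s_i,s_j>0.$$

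Take $A$ with $|A|\ge3$, distinct $i,j,l\in A$, and positive $s_i,s_j,s_l$ with sum $\alpha$. The three resulting equations force $q_i(s_i)=0$. Hence $q_i\equiv0$ for $i\in A$. For every edge $j\to i$, the choice $A=\mathrm{De}(j)$ gives $q_i(t)=-q_j(\alpha-t)$. By connectedness, all $q_i$ vanish, and so $\phi_i(t)=e^{b_it}$ for some $b_i$.

Lemma S2 now gives $M(s)=e^{\langle b,s\rangle}M'(s)$ on an open set, whence $X\overset d=X'+b$. Comparing the characteristic functions of $Y_i$, we get

$$m_i(\iota y)\{\psi_i(\iota y)-e^{-\iota b_iy}\psi_i'(\iota y)\}=0.$$

Since $m_i$ is not identically zero, Lemma S1 shows that $m_i(\iota y)\neq0$ for almost every $y$. By continuity, $\varepsilon_i\overset d=\varepsilon_i'-b_i$. ∎

### S2.3 Proof of Proposition 1

(a) Let $\xi_0,\xi_1,\xi_2$ be i.i.d. with density $\kappa e^{-\alpha x}(1+x)^{-2}$ on $(0,\infty)$. Put

$$X=(\xi_0,\xi_0+\xi_2),\quad\varepsilon=(\xi_1,0),\qquad X'=(\xi_0+\xi_1,\xi_0),\quad\varepsilon'=(0,\xi_2).$$

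Then $X+\varepsilon=X'+\varepsilon'$. The density of $R=\xi_0+\xi_2$ is

$$\kappa^2e^{-\alpha u}\int_0^u(1+x)^{-2}(1+u-x)^{-2}dx\sim2\kappa^2u^{-2}e^{-\alpha u},$$

so the index is $\alpha$ and $\mathbb Ee^{\alpha R}<\infty$. Given $R=u$, the density of $\xi_2$ converges locally uniformly to $\frac12(1+x)^{-2}$, and the other half of the mass escapes to infinity. Since $W=(-\xi_2,0)$, the flooded set is $\{1,2\}$ or $\{2\}$, each with probability $\frac12$. So $X$ follows $1\to2$, and by symmetry $X'$ follows $2\to1$.

(b) Let $\xi$ be exponential with rate $\alpha$. Let $X^0$ equal $(\xi,\xi)$, $(\xi,0)$ or $(0,\xi)$, with probabilities proportional to $1$, $1/p_{21}-1$ and $1/p_{12}-1$. Put $\kappa=a_1p_{21}$. Let $T$ be independent of $X^0$, with the law of $S_2-S_1$ under the probability measure $\kappa^{-1}e^{\alpha S_1}\mathbf 1_{\{F=V\}}d\mathbb P$. Then $\mathbb Ee^{\alpha T}=a_2p_{12}/\kappa<\infty$.

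Put $X=X^0+(0,T)$ and $T_+=\max(T,0)$. Let $f$ be continuous on $[-\infty,0]^2$. By dominated convergence, and up to a common factor, the three components contribute the following to $\lim_ue^{\alpha u}\mathbb E[f(W);R>u]$:

$$\begin{aligned}\mathbb E[e^{\alpha T_+}f(-T_+,T-T_+)]&=\kappa^{-1}\mathbb E[f(S);F=V],\\ (1/p_{21}-1)\,f(0,-\infty)&=\kappa^{-1}\mathbb E[f(S);F=\{1\}],\\ (1/p_{12}-1)\,\mathbb Ee^{\alpha T}f(-\infty,0)&=\kappa^{-1}\mathbb E[f(S);F=\{2\}].\end{aligned}$$

So $X$ satisfies (A1) and has spectral vector $S$. Construct an independent $T'$ from $S'$ in the same way, and put $X'=X^0+(0,T')$. Then $X+(0,T')=X'+(0,T)$. ∎

## S3. Proof of the Consistency Theorem

We first make (3) precise.

**Lemma S4.** *Assume (A1) and (A2), and let $i\ne j$. Let $v,\delta\downarrow0$ with $\delta/v\to0$, and put $z=\alpha-\delta$ and $s=(1-v)e_j+ve_i$. Then $\delta\rho(zs)/(\alpha v)\to p_{ij}$.*

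*Proof.* By (A1), $g(\delta)\sim\alpha c_0/\delta$ and $\Lambda_\delta((-\infty,T])\le C\delta(1+T)$ for $T\geq0$. Take $T=(v\delta)^{-1/2}$. Then $\Lambda_\delta([T,\infty))\to1$ and $vT\to\infty$. For $u\ge T$ and $\eta>0$,

$$\mathbb E_ue^{vzW_i}\le e^{-vz\eta T}+\mathbb P(X_i>(1-\eta)R\mid R>u).$$

So (A2) gives $\limsup\sup_{u\ge T}\mathbb E_ue^{vzW_i}\le\mathbb P(i\in F)$. Fix $t>0$. Eventually $e^{vzW_i}\ge e^{tW_i}$, and therefore

$$\limsup\ \sup_{u\ge T}\mathbb E_u\big|e^{vzW_i}-e^{tW_i}\big|\le\mathbb P(i\in F)-\mathbb Ee^{tS_i}.$$

The right side tends to zero as $t\downarrow0$. Also $e^{(1-v)zW_j}-e^{\alpha W_j}\to0$ uniformly, and $\mathbb E_ue^{\alpha W_j+tW_i}\to\mathbb Ee^{\alpha S_j+tS_i}$ as $u\to\infty$. The last expectation tends to $a_jp_{ij}$ as $t\downarrow0$.

It follows that $\mathbb E_ue^{z\langle s,W\rangle}\to a_jp_{ij}$ uniformly in $u\ge T$. By (S1), $\delta M(zs)\to\alpha c_0a_jp_{ij}$. By Lemma S3, the denominator of $\rho(zs)$ is

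$$m_j((1-v)z)\,m_i(vz)\sim a_jg(\delta+vz)\sim a_jc_0/v.\qquad∎$$

*Proof of Theorem 2.* Consider $i\neq j$ and $v\in\{1/2,1/\ell\}$, with $s$ as above. Let

$$\Delta_n=\int_{-1}^1\Big(\big|\hat M-M^Y\big|(\iota ys)+\big|\hat m_j(\iota ys_j)\hat m_i(\iota ys_i)-m^Y_j(\iota ys_j)m^Y_i(\iota ys_i)\big|\Big)dy.$$

An average of $n$ i.i.d. variables of modulus one has eighth central moment $O(n^{-4})$. Hence $\mathbb E\Delta_n^8\le Cn^{-4}$ and $\mathbb P(\Delta_n>n^{-1/4})\le Cn^{-2}$. By the Borel–Cantelli lemma, almost surely $\Delta_n\le n^{-1/4}$ for all large $n$ and all these $i,j,v$. We argue on this event, for large $n$.

*Step 1: the true laws are feasible.* Choose $x_0\ge0$ with $\mathbb P(X_k\ge-x_0)\ge3/4$ for all $k$. Let $\mu_0$ be the law of $x_0+(1-v)X_j+vX_i$. Let $\nu_0$ be the law of the same expression with $X_i$ replaced by an independent copy. Then $L_{\mu_0}(z)/L_{\nu_0}(z)=\rho(zs)$ and $\nu_0([0,\infty))\ge9/16$. By convexity and (A1), there is a constant $C_0$ with

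$$\int e^{a\max(x,0)}(\mu_0+\nu_0)(dx)\le\frac{C_0}{\alpha-a},\qquad0\le a<\alpha.\tag{S4}$$

With $\chi(y)=e^{-\iota yx_0}\psi_j(\iota ys_j)\psi_i(\iota ys_i)$, we have

$$M^Y(\iota ys)=\chi(y)L_{\mu_0}(\iota y),\qquad m_j^Y(\iota ys_j)m_i^Y(\iota ys_i)=\chi(y)L_{\nu_0}(\iota y).\tag{S5}$$

So for $(\mu_0,\nu_0)$ the integral in (4) is at most $\Delta_n$. Thus $\mathcal C_{ij}(v,a)\ne\emptyset$ whenever $0\le a\le\alpha-C_0\ell^{-4}$.

*Step 2: every feasible pair is accurate.* We claim that

$$\frac{L_\mu(z)}{L_\nu(z)}-\rho(zs)\to0\tag{S6}$$

uniformly over $a$, over $(\mu,\nu)\in\mathcal C_{ij}(v,a)$, and over real $z$ with $\alpha/2\le z\le\min(a,\alpha)-2\ell^{-5}$.

Consider $G=L_\mu L_{\nu_0}-L_\nu L_{\mu_0}$ on the strip with $\sigma=0$ and $w=z+\ell^{-5}$. By (S4) and feasibility, $|G|\le C\ell^9$ there. By (4) and (S5),

$$\int_{-1}^1|\chi(y)G(\iota y)|\,dy\le2n^{-1/4}.$$

There is $y_0\in(0,1]$, depending only on the noise, such that $|\chi|\ge\frac12$ on $J=[-y_0,y_0]$. The formula for $\omega_z$ gives $\sup\omega_z\le C$ and $\int_J\omega_z\ge c\ell^{-5}$. Since $\log n=\ell^6$, Lemma S1 yields $|G(z)|\le C\ell^9e^{-c\ell}$. As $L_\nu(z)\ge\frac12$ and $L_{\nu_0}(z)\ge\frac12$, this proves (S6).

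*Step 3: the index.* Take a pair with $p_{ij}>0$, let $v=1/2$, and put $z=\alpha-2\ell^{-5}$. Lemma S3 gives $\rho(zs)\ge c\ell^5$. If $\mathcal C_{ij}(1/2,\alpha)$ were nonempty, (S6) would give $\rho(zs)\le2\ell^4+1$, which is impossible for large $n$. The sets $\mathcal C_{ij}(v,a)$ decrease in $a$. Together with Step 1, this shows

$$\alpha-C_0\ell^{-4}\le\hat\alpha\le\alpha.$$

*Step 4: the coefficients.* The sets $\mathcal C_{ij}(\ell^{-1},\hat\alpha-\ell^{-3})$ are therefore nonempty, and (S6) applies at $z=\hat\alpha-\ell^{-2}$. Here $\delta=\alpha-z\sim\ell^{-2}$ and $v=\ell^{-1}$, so $\delta/(\alpha v)\sim1/(\hat\alpha\ell)$. Lemma S4 gives $\hat p_{ij}\to p_{ij}$.

*Step 5: the graph.* In the unconfounded case,

$$p_{ij}=\sum_k\mathbf 1_{\{k\rightsquigarrow i\}}\,\pi_j(\mathrm{De}(k)).$$

This is the triangular structure used by Routh and Bai (2026). In a topological order, it writes $P=(p_{ij})$ as a lower triangular matrix with unit diagonal times an upper triangular matrix. Hence $\det P=\prod_k\pi_k(\mathrm{De}(k))>0$.

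If $j\not\rightsquigarrow i$, then $1-p_{ij}\ge\pi_j(\mathrm{De}(j))\ge\det P$. If $j\rightsquigarrow i$, then $1-p_{ij}=0$. Since $\hat P\to P$, the algorithm eventually classifies every pair correctly. ∎

## S4. Proof of Theorem 3

### S4.1 The upper bound

All constants and $O_{\mathbb P}$-bounds below are uniform over $\mathcal H$. Unprimed quantities belong to the true law $Q$, and primed ones to $\hat Q$.

*Step 1: accuracy on the line $\operatorname{Re}z=\gamma/2$.* In $\mathcal H$, the expectation $\mathbb Ee^{\gamma X_j}$ and each moment of $X_i$ are bounded. By the Cauchy–Schwarz inequality, $m_j$ and $k_{ij}$ are bounded on this line. For $z$ on the line and small real $t$, let

$$\Phi(t)=\frac{M^Y(ze_j+\iota te_i)}{m_i^Y(\iota t)}=\psi_j(z)\,\frac{M(ze_j+\iota te_i)}{m_i(\iota t)}.$$

The factor $\psi_i$ has cancelled. So $\Phi$ has $L+1$ bounded derivatives in a fixed neighbourhood of zero, and $\partial\Phi(0)=\iota\psi_j(z)k_{ij}(z)$. By Taylor's formula, the finite difference has error $O(t_n^L)$.

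Since $\mathbb Ee^{\gamma Y_j}\le C$, each empirical transform in $\hat m_j$ and $\hat k_{ij}$ has root mean square error $O(n^{-1/2})$. The denominators in $\hat k_{ij}$ do not depend on $z$, and they have modulus at least $\frac12$ with probability tending to one. Put $\delta_n=t_n^L=n^{-1/2}/t_n$. By Fubini's theorem and Markov's inequality,

$$\int\big(|\hat m_j-\psi_jm_j|+|\hat k_{ij}-\psi_jk_{ij}|\big)(\gamma/2+\iota y)\,\frac{dy}{1+y^2}=O_{\mathbb P}(\delta_n).$$

It follows that $D_n(Q)=O_{\mathbb P}(\delta_n)$, and then that $D_n(\hat Q)=O_{\mathbb P}(\delta_n)$. Consequently

$$\int\big|\psi_j\,(k_{ij}m_j'-k_{ij}'m_j)\big|(\gamma/2+\iota y)\,\frac{dy}{1+y^2}=O_{\mathbb P}(\delta_n).\tag{S7}$$

*Step 2: continuation past the pole.* Fix $\tau_0\in(0,\tau)$. Use the identity

$$e^{zx}=e^{z\min(x,0)}+z\int_0^\infty e^{zu}\mathbf 1_{\{x>u\}}du$$

together with (5). For $0\le\operatorname{Re}z<\alpha$ it gives

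$$m_j(z)=\frac{c_jz}{\alpha-z}+B_j(z),\qquad \mathbb E[X_ie^{zX_j}]=\frac{c_jp_{ij}z}{(\alpha-z)^2}+\frac{b_{ij}z}{\alpha-z}+B_{ij}(z).$$

The remainders are continuous on $0\le\operatorname{Re}z\le\alpha+\tau_0$, analytic inside, and bounded by $C(1+|z|)$. Hence

$$\tilde m_j(z)=(\alpha-z)m_j(z),\qquad\tilde k_{ij}(z)=(\alpha-z)^2k_{ij}(z)$$

extend to this strip, are bounded there by $C(1+|z|)^3$, and satisfy

$$\tilde m_j(\alpha)=\alpha c_j,\qquad\tilde k_{ij}(\alpha)=\alpha c_jp_{ij}.\tag{S8}$$

By (5) and monotonicity, $\mathbb P(X_j>u)\ge ce^{-\alpha u}$ for all $u\ge0$. The same identity then gives $m_j(z)\ge c\alpha/(\alpha-z)$ on $[0,\alpha)$. So $\tilde m_j$ is bounded away from zero on $[0,\alpha]$.

*Step 3: accuracy near the pole.* Let $\beta=\min(\alpha,\alpha')$ and

$$G_{ij}(z)=(\alpha'-z)\tilde k_{ij}(z)\tilde m_j'(z)-(\alpha-z)\tilde k'_{ij}(z)\tilde m_j(z).$$

On the line $\operatorname{Re}z=\gamma/2$, this equals $(\alpha-z)^2(\alpha'-z)^2(k_{ij}m_j'-k_{ij}'m_j)$. The function $G_{ij}(z)/(1+z)^7$ is bounded on the strip $\gamma/2\le\operatorname{Re}z\le\beta+\tau_0$. We apply Lemma S1 to it, with

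$$J_T=\{y:|y|\le T,\ |\psi_j(\gamma/2+\iota y)|\ge1/T\}.$$

As $T\to\infty$, these sets increase to a set of full measure. For $\gamma=0$ this is assumed. For $\gamma>0$ it holds because $\psi_j$ is analytic and not identically zero in $0<\operatorname{Re}z<\gamma$.

Let $0<\varrho<\frac12\min(\tau_0,1/K)$. For $|z-\beta|\le\varrho$ we have $\omega_z(y)\le Ce^{-c|y|}$, and

$$\int_{\mathbb R}\omega_z\ge\frac{\tau_0-\varrho}{\beta+\tau_0-\gamma/2}\ge\frac{\tau_0-\varrho}{\alpha+\tau_0-\gamma/2}.$$

The right side tends to $2r$ as $\tau_0\uparrow\tau$ and $\varrho\downarrow0$. We can therefore fix $\tau_0$, $\varrho$ and then $T$ so that $\int_{J_T}\omega_z\ge2r-\eta$, uniformly over both laws. By (S7), Lemma S1 and Cauchy's estimate,

$$\zeta_n:=\max_{i\ne j}\big(|G_{ij}(\beta)|+|\partial G_{ij}(\beta)|\big)=O_{\mathbb P}(\delta_n^{2r-\eta}).$$

*Step 4: the parameters.* This step is symmetric in the two laws, so assume $\beta=\alpha\le\alpha'$. By (S8),

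$$G_{ij}(\alpha)=(\alpha'-\alpha)\,\alpha c_jp_{ij}\,\tilde m_j'(\alpha).$$

Choosing a pair with $p_{ij}\ge1/K$ gives $\alpha'-\alpha\le C\zeta_n$.

By Cauchy's estimate, $\partial\tilde k_{ij}(\alpha)$ is bounded, and so are $\partial\tilde m_j'$ and $\partial\tilde k'_{ij}$ on $[\alpha,\alpha']$. Hence, for every pair,

$$\begin{aligned}\partial G_{ij}(\alpha)&=\tilde k'_{ij}(\alpha)\tilde m_j(\alpha)-\tilde k_{ij}(\alpha)\tilde m'_j(\alpha)+O(\alpha'-\alpha)\\&=\alpha\alpha'c_jc_j'\,(p_{ij}'-p_{ij})+O(\alpha'-\alpha).\end{aligned}$$

Thus $|p'_{ij}-p_{ij}|\le C\zeta_n$. Finally, since $r\le\frac12$,

$$\delta_n^{2r-\eta}=n^{-(r-\eta/2)L/(L+1)}\le n^{-r+\eta/2+1/(2L+2)}.$$

For $L\ge1/\eta$ this is $o(n^{-r+\eta})$, uniformly over $\mathcal H$. ∎

### S4.2 The lower bound

As in Hall and Welsh (1984), we alter the signal only far out in the tail. Define $u$ by $e^{(2\alpha+2\tau-\gamma)u}=n\log^3n$, so that $e^{-\tau u}=(n\log^3n)^{-r}$. Let $\xi$ be exponential with rate $\alpha$.

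Let $Q_0$ be the equal mixture of the point mass at the origin and the law of $(\xi,\xi)$. Obtain $Q_1$ from $Q_0$ by moving mass $q=\frac12e^{-(\alpha+\tau)u}$ from the origin to the law of $(0,u+\xi)$. Let $Q_2$ be $Q_1$ with the coordinates exchanged.

Under $Q_1$ the flooded set is $\{1,2\}$ or $\{2\}$, so the signal follows $1\to2$. We have

$$c_1=\tfrac12,\qquad c_2=\tfrac12(1+e^{-\tau u}),\qquad p_{21}=1,\qquad p_{12}=\frac1{1+e^{-\tau u}},$$

and the gap is at least $\frac12e^{-\tau u}$. For $x\ge0$ and $i\ne j$,

$$|e^{\alpha x}\mathbb P(X_j>x)-c_j|\le e^{-\tau u}\mathbf 1_{\{x<u\}}\le e^{-\tau x},\qquad e^{\alpha x}\mathbb E[X_i;X_j>x]=\frac{x+1/\alpha}{2}.$$

Also $c_jp_{ij}=\frac12$ for both ordered pairs, and $X\ge0$. So $Q_1$ lies in $\mathcal H$, and so does $Q_2$.

Let $f$ be the noise density. Since $1+y^2\le2(1+x^2)(1+(y-x)^2)$,

$$\int\frac{f(y-x)^2}{f(y)}\,dy\le\sup_y\frac{f(y-x)}{f(y)}\le2(1+x^2)e^{\gamma|x|}.$$

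Under $Q_0$, the density of $Y$ is at least $\frac12f(y_1)f(y_2)$. Under $Q_1$, it changes by $qf(y_1)\{\mathbb Ef(y_2-u-\xi)-f(y_2)\}$. By Jensen's inequality, the chi-squared divergence for one observation is at most

$$2q^2\,\mathbb E\int\frac{f(y-u-\xi)^2}{f(y)}\,dy\le Cq^2u^2e^{\gamma u}\le\frac{C}{n\log n},$$

where we used $\gamma<\alpha$. The divergence for $n$ observations is at most $(1+C/(n\log n))^n-1$, which tends to zero. The same holds for $Q_2$. The triangle inequality for the total variation distance completes the proof. ∎
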